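# AN ELEMENTARY VOLUME APPROACH TO FINITE-DIMENSIONAL RARE-EVENT ASYMPTOTICS AND HAZARD RATE TWISTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Shahabuddin used large deviations theory to find the logarithmic decay rate of $P(h(X)>y)$, for finitely many independent light-tailed or heavy-tailed inputs, and to show that hazard rate twisting estimates this probability efficiently. They assume a scaling condition on $h$, a growth bound on a normalizing constant, and regularity conditions that their paper leaves unspecified. We derive both results from one elementary integral estimate, with an explicit volume condition in place of the unspecified ones. The volume condition is necessary for the two results to hold together, so no generality is lost. For a continuous scale function, it follows from the scaling condition when $h$ is nondecreasing, or when the rescaled functions converge locally uniformly to a continuous limit. An example shows that it cannot be dropped.

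## 1 INTRODUCTION

Portfolio losses and project delays are often modeled as a function $h$ of a vector $X$ of independent inputs, and one wants the probability that $h(X)$ exceeds a high level $y$. Huang and Shahabuddin (2004), hereafter HS, treat light-tailed and heavy-tailed inputs together. Their main result has two parts. First, the probability equals $e^{-I_{opt}q(y)(1+o(1))}$, where $q$ is a scale function and $I_{opt}$ is the value of an optimization problem. Second, hazard rate twisting by the amount $1-b/q(y)$ is asymptotically logarithmically efficient.

The argument in HS starts from a large deviation principle (LDP) for each input. It uses exponential tightness to pass to the vector, and a modified Varadhan lemma to treat the second moment. Both the LDP and the lemma must then be extended to sets that move with $y$. These extensions are asserted under "fairly general conditions", and the details are deferred to a technical report that we have not seen. Some such condition is needed: Example 3 below meets all the explicit hypotheses of HS and violates both conclusions.

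The proof given here uses none of these tools. After a change of variables, the probability and the second moment are both controlled by the integral of $e^{-k|u|}$ over the rare set, with $k=1$ and $k$ near $2$ respectively. We estimate this integral by cutting the set into shells. The same computation covers one-sided and two-sided inputs, and fixed and varying twists. It needs a condition on the volume of the rare set, and we show that the two conclusions of HS imply this condition. Hence our theorems apply under every choice of regularity conditions that makes their result true.

Several ingredients come from earlier work. Hazard rate twisting is due to Juneja and Shahabuddin (2002). The passage to exponential variables appears in Huang and Shahabuddin (2003), Kroese and Rubinstein (2004) and de Valk (2016). It also appears in Section 6 of HS, where it is followed by the LDP. Estimating an integral over a remote set through volumes of level sets is classical, and Barbe (2003, Chapter 2) is the closest antecedent of our Lemma 4.3.

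For particular functions $h$, efficiency has been proved separately. Juneja, Karandikar and Shahabuddin (2007) treat maxima of sums, and Ben Rached et al. (2014) give an elementary proof for subexponential sums by maximizing the likelihood ratio. Deo and Murthy (2021) analyze a different sampler for asymptotically homogeneous functions of dependent inputs, again through an LDP. Necessary and sufficient conditions for efficiency, with an LDP assumed, are given by Dieker and Mandjes (2005) and Guyader and Touchette (2020).

Section 2 fixes the setting and Section 3 lists examples. Sections 4 and 5 contain the proof of the main result and its converse. Section 6, which is not needed for that proof, derives the volume condition from simple properties of $h$. Section 7 returns to the examples.

## 2 THE PROBLEM

Let $X_1,\dots,X_m$ be independent, with densities $f_i$, distribution functions $F_i$ and tails $\bar F_i=1-F_i$. The support $\mathcal S_i$ of $X_i$ is $[0,\infty)$ or $\mathbb R$, and $\mathcal S=\prod_i\mathcal S_i$. For a measurable $h:\mathcal S\to\mathbb R$, the quantity of interest is
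$$\alpha(y)=P(h(X)>y),\qquad y\to\infty .$$
Replacing $[0,\infty)$ by $(0,\infty)$ removes a null set and does not affect the proofs in Sections 4 and 5.

As in HS, we fix approximate hazard functions $\Lambda_i:\mathcal S_i\to[0,\infty)$ with
$$\Lambda_i(x)\sim-\ln\bar F_i(x)\quad(x\to\infty),\qquad \Lambda_i(x)\sim-\ln F_i(x)\quad(x\to-\infty,\text{ if }\mathcal S_i=\mathbb R).$$
Each $\Lambda_i$ increases strictly as $x$ moves away from $0$. It is also continuous and vanishes at $0$, as the rescaling $\Lambda_i^{-1}(\epsilon\Lambda_i(x))$ in HS requires. Thus
$$\Lambda(x)=\big(\operatorname{sgn}(x_i)\Lambda_i(x_i)\big)_{i\le m}$$
is a coordinatewise increasing homeomorphism of $\mathcal S$. We write $|v|=\sum_i|v_i|$, so that $|\Lambda(x)|=\sum_i\Lambda_i(x_i)$.

## 3 EXAMPLES

**Example 1** (*Sums and PERT networks*): Here $h(x)$ is $\sum_i x_i$, or the length of the longest path in an acyclic network with edge lengths $x_i$. Both functions are nondecreasing in each coordinate.

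**Example 2** (*Value-at-risk*): HS work out two portfolio models.

(a) In the quadratic model, $h(x)=x_m\sum_{i<m}\lambda_ix_i^2$ with some $\lambda_i>0$. The inputs $X_1,\dots,X_{m-1}$ are standard normal, and $X_m=\nu/\chi^2_\nu$.

(b) For two short calls, $X$ is standard normal in $\mathbb R^2$, and the risk factors change by $a_1\cdot X$ and $a_2\cdot X$, with $a_1,a_2\ne0$. A call price differs from the positive part of the underlying by a bounded amount. Hence $h(x)=(a_1\cdot x)^++(a_2\cdot x)^++O(1)$, uniformly in $x$.

**Example 3** (*A thin ridge*): Let $X_1,X_2$ be standard exponential, and let
$$h(x)=x_1\big(1+\phi(x_2e^{x_1/2})\big).$$
Here $\phi:[0,\infty)\to[0,1]$ is continuous, equals $1$ on $[1,2]$, and vanishes at $0$ and on $[3,\infty)$.

## 4 LOG ASYMPTOTICS OF THE PROBABILITY

### 4.1 Scaling and Standardization

Given a scale function $q=q(y)$, put
$$H_y(v)=h\big(\Lambda^{-1}(qv)\big)/y,\qquad v\in\mathcal S .$$
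The following is Condition 4.4 of HS, written in the variable $v=\Lambda(x)$.

**Condition 4.1** *The function $q(y)$ increases to infinity, and $H_y$ converges pointwise to some $H_0:\mathcal S\to[-\infty,\infty]$. The set $G=\{v:H_0(v)>1\}$ is non-empty and $0\notin\bar G$.*

Set $c=\inf_{v\in G}|v|\in(0,\infty)$. This is the constant $I_{opt}$ of HS. We write $g(y)\le e^{aq+o(q)}$ for $\limsup_{y\to\infty}q^{-1}\ln g(y)\le a$, with all other parameters fixed, and similarly for $\ge$ and $=$.

Next we standardize the inputs. If $\mathcal S_i=[0,\infty)$, let $\psi_i=-\ln\bar F_i$. If $\mathcal S_i=\mathbb R$, let $\psi_i=\ln(2F_i)$ below the median and $\psi_i=-\ln(2\bar F_i)$ from the median on. Then $\psi_i(X_i)$ is standard exponential or standard Laplace. So $\psi=(\psi_1,\dots,\psi_m)$ is a homeomorphism of $\mathcal S$, and $\psi(X)$ has density $\kappa e^{-|u|}$ on $\mathcal S$ for a constant $\kappa>0$.

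Each coordinate $T_i$ of $T=\Lambda\circ\psi^{-1}$ is continuous, and $T_i(t)/t\to1$ as $|t|\to\infty$. Hence for each $\delta>0$ there is a $K$ with
$$|T(u)-u|\le\delta|u|+K\qquad(u\in\mathcal S).\tag{1}$$

In the new variables the rare set is $A_y=\{u\in\mathcal S:h(\psi^{-1}(u))>y\}$. Let
$$N_y(s)=\operatorname{vol}\{u\in A_y:|u|\le sq\},$$
where vol is Lebesgue measure. We always have $N_y(s)\le(2sq)^m$. Our regularity condition says that $A_y$ first acquires appreciable volume at distance about $cq$ from the origin.

**Condition 4.2**

1. *$N_y(s)\ge e^{o(q)}$ for every $s>c$.*
2. *$N_y(s)\le e^{-2(c-s)q+o(q)}$ for every $0<s\le c$.*

At $s=c$ the second part is automatic.

### 4.2 Log-asymptotics of the Tail Probability

For $k>0$ let
$$J_k=\int_{A_y}e^{-k|u|}\,du .$$
The part of this integral outside a ball is bounded, for fixed $s>0$, by
$$\int_{|u|>sq}e^{-k|u|}\,du\le\frac{2^m}{(m-1)!}\int_{sq}^\infty t^{m-1}e^{-kt}\,dt=e^{-ksq+o(q)}.\tag{2}$$

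**Lemma 4.3** *Under Conditions 4.1 and 4.2, $J_k\ge e^{-kcq+o(q)}$ for all $k>0$, with equality for $k\le2$.*

*Proof.* For $s>c$ we have $J_k\ge e^{-ksq}N_y(s)\ge e^{-ksq+o(q)}$. Letting $s\downarrow c$ gives the lower bound.

Now let $k\le2$, and put $\delta=c/n$ for a positive integer $n$. For $s=\delta,2\delta,\dots,c$, the shell $(s-\delta)q<|u|\le sq$ contributes to $J_k$ at most
$$e^{-k(s-\delta)q}N_y(s)\le e^{-k(s-\delta)q-2(c-s)q+o(q)}\le e^{-k(c-\delta)q+o(q)}.$$
By (2), the region $|u|>cq$ obeys the same bound. Add these $n+1$ terms, and then let $n\to\infty$. ∎

Since $\alpha(y)=\kappa J_1$, this proves the first part of the result of HS.

**Theorem 4.4** *Under Conditions 4.1 and 4.2,*
$$\lim_{y\to\infty}\frac{\ln P(h(X)>y)}{q(y)}=-c.\tag{3}$$

## 5 FAST SIMULATION

### 5.1 Preliminaries

For $0<\theta<1$ let
$$M(\theta)=\prod_iE\,e^{\theta\Lambda_i(X_i)}=\kappa\int_{\mathcal S}e^{\theta|T(u)|-|u|}\,du .$$
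This is at least $1$, and it is finite by (1). Hazard rate twisting draws the $X_i$ independently from densities proportional to $f_ie^{\theta\Lambda_i}$. It returns
$$M(\theta)\,e^{-\theta|\Lambda(X)|}\,\mathbf 1\{h(X)>y\}.$$
This estimator has mean $\alpha(y)$ and second moment
$$\beta(y)=\kappa M(\theta)\int_{A_y}e^{-|u|-\theta|T(u)|}\,du.\tag{4}$$
It is *asymptotically logarithmically efficient* (ALE) if
$$\liminf_{y\to\infty}\frac{\ln\beta(y)}{2\ln\alpha(y)}\ge1 .$$

Fix $b>0$ and put $\theta_y=1-b/q(y)$, which lies in $(0,1)$ for large $y$. Since every factor of $M$ is at least $1$, Assumption 5.2 of HS is equivalent to the following.

**Assumption 5.1** $\ln M(\theta_y)=o(q)$.

### 5.2 Log-asymptotics for the Second Moment

**Theorem 5.2** *Assume Conditions 4.1 and 4.2. For fixed $\theta\in(0,1)$, we have $\beta(y)=e^{-(1+\theta)cq+o(q)}$. For $\theta=\theta_y$, under Assumption 5.1, we have $\beta(y)=e^{-2cq+o(q)}$ and the estimator is ALE.*

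*Proof.* In both cases $\theta$ tends to some $\theta_0\in(0,1]$. Fix $\delta\in(0,1)$. By (1) there is a $K$ such that $\big|\theta|T(u)|-\theta_0|u|\big|\le\delta|u|+K$ for all $u$, once $y$ is large. Then (4) gives
$$\kappa e^{-K}J_{1+\theta_0+\delta}\ \le\ \frac{\beta(y)}{M(\theta)}\ \le\ \kappa e^{K}J_{1+\theta_0-\delta}.\tag{5}$$
In both cases $M(\theta)=e^{o(q)}$. Applying Lemma 4.3 and letting $\delta\downarrow0$, we get $\beta(y)=e^{-(1+\theta_0)cq+o(q)}$. When $\theta_0=1$, comparison with (3) gives ALE. ∎

This completes the proof of the main result.

### 5.3 Necessity of the Conditions

We now check that Condition 4.2 excludes no case in which the result of HS holds.

**Theorem 5.3** *Assume Condition 4.1. If (3) holds and twisting by $\theta_y$ is ALE, then Condition 4.2 and Assumption 5.1 hold.*

*Proof.* The hypotheses give $\beta(y)\le e^{-2cq+o(q)}$. Inequality (5) used only (1) and (4), so for every $\delta\in(0,1)$,
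$$M(\theta_y)\,J_{2+\delta}\le e^{-2cq+o(q)}.\tag{6}$$
Since $M\ge1$ and $N_y(s)\le e^{(2+\delta)sq}J_{2+\delta}$, letting $\delta\downarrow0$ proves the second part of Condition 4.2.

Now fix $s>c$. By (2) and (3), the integral of $e^{-|u|}$ over $A_y\cap\{|u|\le sq\}$ is $e^{-cq+o(q)}$. The Cauchy–Schwarz inequality on this set yields
$$e^{-2cq+o(q)}\le N_y(s)\,e^{\delta sq}J_{2+\delta}.$$
Combining this with (6) and letting $\delta\downarrow0$, we obtain
$$1\le M(\theta_y)\le N_y(s)\,e^{o(q)}\le(2sq)^me^{o(q)}.$$
This chain gives both the first part of Condition 4.2 and Assumption 5.1. ∎

## 6 VERIFYING THE VOLUME CONDITION

In applications one seldom has to compute a volume. Say that the convergence in Condition 4.1 is *continuous at $v$* if $H_y(w)\to H_0(v)$ as $y\to\infty$ and $w\to v$ jointly. Deo and Murthy (2021) make an assumption of this type. It holds at every point if $H_y$ converges locally uniformly to a continuous real-valued limit.

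**Theorem 6.1** *Assume Condition 4.1 with $q$ continuous. Then Condition 4.2 holds in each of the following cases.*

*(a) The function $h$ is nondecreasing in each coordinate.*

*(b) The convergence is continuous at every $v$ with $|v|<c$, and at points of $G$ with norms arbitrarily close to $c$.*

We first show that $H_0$ cannot equal $1$ inside the ball of radius $c$. The argument is the usual scaling argument of regular variation theory.

**Lemma 6.2** *Under Condition 4.1 with $q$ continuous, $H_0(v)<1$ whenever $|v|<c$.*

*Proof.* Otherwise $H_0(v)=1$ for some such $v$. Choose $t>1$ with $t|v|<c$. For large $y$, choose $y'>y$ with $q(y')=tq(y)$. Then
$$H_y(tw)=(y'/y)\,H_{y'}(w)\qquad(w\in\mathcal S).$$
Taking $w=v$ gives $y'/y\to H_0(tv)\le1$, so $y'/y\to1$. It follows that $H_0(tw)=H_0(w)$ for all $w$. Thus $w\in G$ implies $t^{-n}w\in G$ for all $n$, which contradicts $0\notin\bar G$. ∎

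*Proof of Theorem 6.1.* We claim that two properties hold in either case.

(i) For each $s<c$, we have $H_y\le1$ throughout $\{|v|\le s\}$ once $y$ is large.

(ii) For each $s>c$, there is a non-empty open set $B\subset\{|v|<s\}$ such that $H_y>1$ throughout $B$ once $y$ is large.

In case (a), each $H_y$ is nondecreasing. For (i), choose $\eta>0$ with $s+m\eta<c$, and round every coordinate of $v$ up to a multiple of $\eta$. This produces finitely many points, all of norm less than $c$. By Lemma 6.2, $H_y<1$ at all of them for large $y$. For (ii), take $v\in G$ with $|v|<s$, and let $B=\{w:|w|<s,\ w_i>v_i\text{ for all }i\}$.

In case (b), Lemma 6.2 gives each point of the compact set $\{v\in\mathcal S:|v|\le s\}$ a neighborhood throughout which $H_y<1$ for large $y$. A finite subcover proves (i). For (ii), take a small neighborhood of a point of $G$ that has norm less than $s$ and at which the convergence is continuous.

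It remains to pass to volumes. We have $qw\in A_y$ exactly when $H_y(T(qw)/q)>1$. By (1), $T(qw)/q\to w$ uniformly on bounded sets. If $s<c$, then (i) with a slightly larger $s$ gives $N_y(s)=0$ for large $y$. If $s>c$, take a closed ball $D$ of positive radius in the interior of $B$. Then (ii) gives $qD\subset A_y$ for large $y$, so $N_y(s)\ge q^m\operatorname{vol}(D)$. ∎

## 7 ILLUSTRATION OF THE RESULTS

**Example 1 (Contd.):** By Theorem 6.1(a), Theorems 4.4 and 5.2 apply whenever Condition 4.1 holds with a continuous $q$ and Assumption 5.1 holds.

**Example 2 (Contd.):** For each normal input take $\Lambda_i(x)=x^2/2$. Its factor in $M(\theta)$ is $(1-\theta)^{-1/2}$.

(a) Take $\Lambda_m(x)=(\nu/2)\ln(1+x)$ and $q=\ln y$. Since $\bar F_m(x)$ is of order $x^{-\nu/2}$, the last factor of $M(\theta)$ is $O((1-\theta)^{-1})$, and Assumption 5.1 holds. Moreover,
$$H_y(v)=\frac{2(y^{2v_m/\nu}-1)\ln y}{y}\sum_{i<m}\lambda_i|v_i| .$$
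The limit is $0$ if $v_m<\nu/2$ or the sum vanishes. Otherwise it is infinite, with the sign of the sum. Hence $c=\nu/2$. The convergence is continuous where $v_m<\nu/2$, and also where $v_m>\nu/2$ and the sum is positive. So Theorem 6.1(b) applies, $\alpha(y)=y^{-\nu/2+o(1)}$, and twisting by $\theta_y$ is ALE.

(b) Take $q=y^2$. Then $H_y(\Lambda(x))=h(yx)/y$ converges uniformly to $\max\{0,\,a_1\cdot x,\,a_2\cdot x,\,(a_1+a_2)\cdot x\}$. Theorem 6.1(b) applies again. Twisting by $\theta_y$ is ALE, and (3) holds with
$$c=\frac1{2\max\{\|a_1\|_2^2,\ \|a_2\|_2^2,\ \|a_1+a_2\|_2^2\}} .$$
This corrects the value $1/\|a_1+a_2\|_2^2$ printed in HS.

**Example 3 (Contd.):** Take $\Lambda_i(x)=x$ and $q=y$. Then $H_y(v)\to v_1$ at every point, so Condition 4.1 holds with $c=1$. Assumption 5.1 holds because $M(\theta)=(1-\theta)^{-2}$. The set $\{h>y\}$ lies inside
$$\{x_1>y\}\ \cup\ \{x_1>y/2,\ x_2\le3e^{-y/4}\},$$
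and it contains the strip
$$\{y/2<x_1<y/2+1,\ \ 1\le x_2e^{x_1/2}\le2\}.$$
The strip has area of order $e^{-y/4}$, and $|x|=y/2+O(1)$ on it. Hence $\alpha(y)$ is of order $e^{-3y/4}$, and (3) fails. Integrating (4) over the strip shows that $\beta(y)$ is at least a constant times $e^{-5y/4}$, whereas $\alpha(y)^2$ is of order $e^{-3y/2}$. So ALE fails too. Condition 4.2 therefore cannot be omitted, even for continuous $h$.

## REFERENCES

Barbe, P. 2003. *Approximation of Integrals over Asymptotic Sets with Applications to Probability and Statistics.* arXiv:math/0312132.

Ben Rached, N., F. Benkhelifa, A. Kammoun, M.-S. Alouini, and R. Tempone. 2014. A fast simulation method for the sum of subexponential distributions. arXiv:1406.4689.

de Valk, C. 2016. Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* 19. arXiv:1503.00489.

Deo, A., and K. Murthy. 2021. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

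Dieker, A. B., and M. Mandjes. 2005. On asymptotically efficient simulation of large deviation probabilities. *Advances in Applied Probability* 37(2): 539-552.

Guyader, A., and H. Touchette. 2020. Efficient large deviation estimation based on importance sampling. arXiv:2003.05274.

Huang, Z., and P. Shahabuddin. 2003. Rare-event, heavy-tailed simulations using hazard function transformations, with applications to value-at-risk. In *Proceedings of the 2003 Winter Simulation Conference*, 276-284.

Huang, Z., and P. Shahabuddin. 2004. A unified approach for finite-dimensional, rare-event Monte Carlo simulation. In *Proceedings of the 2004 Winter Simulation Conference*, ed. R. G. Ingalls, M. D. Rossetti, J. S. Smith, and B. A. Peters.

Juneja, S., R. L. Karandikar, and P. Shahabuddin. 2007. Asymptotics and fast simulation for tail probabilities of maximum of sums of few random variables. *ACM Transactions on Modeling and Computer Simulation* 17(2).

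Juneja, S., and P. Shahabuddin. 2002. Simulating heavy-tailed processes using delayed hazard rate twisting. *ACM Transactions on Modeling and Computer Simulation* 12: 94-118.

Kroese, D., and R. Y. Rubinstein. 2004. The transform likelihood ratio method for rare-event simulation with heavy tails. *Queueing Systems* 46(3-4): 317-351.
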